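# Assigning Codeword Lengths to Sparse Sequences under Local Decodability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pananjady and Courtade studied variable-length compression of a uniformly random $r$-sparse sequence, where each source bit must be recoverable from the codeword length and $d$ codeword bits. We ask which sequences can share a codeword length in such a code. A constraint on the union of their supports determines the optimal expected length of every source on sequences of weight at most $r$ to within a factor $36r^2$, with or without adaptive probes. For fixed $r$ and $d$, and records with $r$ correlated memoryless fields, we obtain the exact length exponent in terms of the Gray–Wyner region. For fixed $r$ and $d$ we also determine asymptotically how many sequences can share a length. This gives the leading constant for the uniform source in terms of the inducibility of a hypergraph matching, in closed form when $d\le2$ or $r=1$.

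## I. Introduction

Variable-length codes save space by giving short codewords to likely messages. Classically, the assignment of lengths is restricted only by counting: Kraft's inequality limits how many messages can be short, and the designer is free to choose which ones. An optimal code therefore depends only on the list of probabilities.

This freedom disappears when individual source bits must be read from a few codeword bits. Consider a graph on $m$ vertices, stored so that adjacency can be tested with a fixed number of probes. A randomly placed triangle has entropy about $3\log m$, and a randomly placed three-edge star has entropy about $4\log m$. We will see that the triangle nevertheless needs polynomially longer codewords. Something similar happens for a database record with correlated fields, where the saving depends on the form of the correlation. So we ask: *which sparse sequences can share a codeword length, and what does this imply for a general source?*

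We work in the model of Pananjady and Courtade [1], in which the decoder is told the codeword length. They assumed a uniform distribution on the sequences of length $n$ and weight $r$. For fixed $r$ and $d$ they showed that the optimal expected length is $\Theta(n^{r/(rd+1)})$, and they left the tight constant open. Their converse counts the codewords of each length. Their scheme lets the length point to a random superset of the support, and stores the support by a Bloom filter [2] on that superset. We reuse this idea with supersets chosen to fit the source.

The fixed-length counterpart is static membership in the bit-probe model [3], [4]. There, Radhakrishnan, Sen and Venkatesh [5] introduced the polynomial argument on which our Theorem 1 rests. Their argument shows that at most $\sum_{i\le rd}\binom ki$ sequences can have codewords of length $k$, which is the best earlier bound we know. Local decoding of memoryless and correlated sources has been studied for fixed-length codes that allow errors [6]–[8]. The covering problem that we arrive at resembles the assignment of inputs to servers in parallel query processing [9], [10]. We are not aware of earlier results on general distributions in the model of [1].

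### Our Contributions

We characterize the optimal expected length of every source of weight at most $r$, up to a factor depending only on $r$. We evaluate the characterization for random copies of a fixed graph, where the fractional matching number appears, and for memoryless records, where the Gray–Wyner region appears. Finally, for the uniform source with fixed $r$ and $d$, we prove upper and lower bounds whose ratio tends to one. In that setting adaptivity does not even improve the leading constant.

## II. Notation and Problem Setting

Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $r,d,n$ are positive integers. Let $\mathcal X$ be the set of $x\in\{0,1\}^n$ of weight at most $r$, and let $\mathrm{supp}(x)=\{j:x_j=1\}$. A *source* is any distribution $P$ on $\mathcal X$, and $X$ denotes a sample from it.

**Definition 1.** An *$(r,d,n)$ code* assigns to each $x\in\mathcal X$ a binary string $\mathsf c(x)$ of length $\ell(x)\ge1$. For each length $k$ it has a *decoder*, consisting of $n$ decision trees of depth at most $d$ on $k$ bits. Whenever $\ell(x)=k$, the $j$th tree outputs $x_j$ on input $\mathsf c(x)$. The code is *non-adaptive* if each tree reads a fixed set of at most $d$ locations.

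Codes may be adaptive unless stated otherwise. We write $L(P)$ for the minimum of $\mathbb E[\ell(X)]$ over all codes, and $L^{\rm na}(P)$ for the minimum over non-adaptive codes.

A decoder *serves* $x$ if some string of its length decodes to $x$. To specify a code, it suffices to choose decoders and give each sequence a length that serves it. Sequences of no interest can be stored verbatim, with padding, at an unused length.

Put
$$B(k)=\sum_{i=0}^d\binom ki .$$
We use the standard bounds $B(k)\le(2k)^d$, and $B(k)\le(ek/b)^b$ with $b=\min(d,k)$, and $B(k)\ge(k/d)^d$ for $k\ge d$.

**Definition 2.** A *window system* is a sequence of sets $S_1,S_2,\ldots\subseteq[n]$ with $|S_k|\le rB(k)$, such that every $x\in\mathcal X$ is supported in one of them. We set
$$\kappa(x)=\min\{k:\mathrm{supp}(x)\subseteq S_k\},\qquad \Lambda(P)=\min\mathbb E[\kappa(X)],$$
where the last minimum is over all window systems.

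The covering requirement can always be met by taking $S_k=[n]$ for $k\ge n$. We do so without further mention.

## III. Main Results

### A. Expected blocklength of an arbitrary source

The first two theorems say that length assignments and window systems are essentially equivalent. Theorems are proved in Section IV, and Corollaries 2 and 3 in the Appendix.

**Theorem 1.** *In any $(r,d,n)$ code, the supports of the sequences with codeword length $k$ have a union of size at most $rB(k)$. Hence there is a window system with $\kappa(x)\le\ell(x)$ for all $x$.*

**Theorem 2.** *Fix any $r,d,n$ and any window system.*

*(a) For every source there is a non-adaptive code with $\mathbb E[\ell(X)]\le36r^2\,\mathbb E[\kappa(X)]$.*

*(b) There is a non-adaptive code with $\ell(x)\le\big(12r^2+\lceil r\log(n+1)\rceil\big)\kappa(x)$ for all $x$.*

Together they give the following non-asymptotic characterization.

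**Corollary 1.** *For all $r,d,n$ and every source $P$ on $\mathcal X$,*
$$\Lambda(P)\le L(P)\le L^{\rm na}(P)\le36r^2\Lambda(P).$$

In particular, adaptive probes save at most a constant factor on any source of bounded weight. Section V-B shows that this fails without a bound on the weight.

The quantity $\Lambda$ makes no reference to encoders or decision trees, and it can often be computed. Recall that the *fractional matching number* of a graph is the largest total weight that can be placed on its edges, with nonnegative weights summing to at most 1 at each vertex.

**Corollary 2.** *Fix $d$ and a graph $\Gamma$ with $r\ge1$ edges and fractional matching number $\nu$. Let $X$ be the edge indicator of a uniformly random copy of $\Gamma$ in the complete graph on $m$ vertices, so that $n=\binom m2$. Then $L(P)$ and $L^{\rm na}(P)$ are both*
$$\Theta\big(n^{\nu/(\nu d+1)}\big).$$

Thus $\nu$ takes the place of $r$ in the exponent of [1]. The star, the triangle and the path, each with three edges, need lengths of order
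$$n^{1/(d+1)},\qquad n^{1/(d+2/3)},\qquad n^{1/(d+1/2)}$$
respectively. The star and the path have the same sparsity and, up to an additive constant, the same entropy.

### B. Local decodability and common information

Let $p$ be the distribution of a vector $Z=(Z_1,\dots,Z_r)$ on a finite set $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_r$. A *record* consists of $m$ independent copies of $Z$, and its $j$th *field* is the string $Z_j^m$. A query asks whether a given field equals a given string. The answers form a sequence of weight $r$ and length $n=\sum_j|\mathcal Z_j|^m$, whose law we call $P_m$.

For a distribution $q$ on $\mathcal Z$, define
$$\gamma_d(q)=\min_W\ \max\Big\{I(Z;W),\ \tfrac1dH(Z_1|W),\ \dots,\ \tfrac1dH(Z_r|W)\Big\},\tag{1}$$
where $Z\sim q$ and $W$ is any finite random variable jointly distributed with $Z$. Equivalently, $\gamma_d(q)$ is the least $\gamma$ for which common rate $\gamma$ and private rates $d\gamma$ lie in the Gray–Wyner region [11].

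**Theorem 3.** *Fix $r$, $d$ and $p$, and let $m\to\infty$.*

*(a) For any sequence of codes and any $\epsilon>0$, $\Pr\{\ell(X)\le2^{m(\gamma_d(p)-\epsilon)}\}\to0$.*

*(b) There are non-adaptive codes, not depending on $p$, for which $\frac1m\log\ell(X)\to\gamma_d(p)$ in probability.*

*(c) The same codes attain the optimal exponent of the expected length, which is*
$$\lim_{m\to\infty}\frac1m\log L(P_m)=\max_q\big\{\gamma_d(q)-D(q\|p)\big\}.$$

The codeword length acts as the common message of the Gray–Wyner network, and the $d$ probed addresses act as a private message. For independent uniform fields of equal size, (1) returns the exponent $r/(rd+1)$ of [1]. For $r=1$ we have $\gamma_d(q)=H(q)/(d+1)$. The limit in (c) is then $1/(d+1)$ times the Rényi entropy of order $(d+1)/(d+2)$, as in Arikan's theorem on guessing [12].

For two fields, both classical notions of common information acquire a meaning for local decoding. The Gács–Körner quantity $C_{\rm GK}$ [13] is the entropy of the connected component containing $(Z_1,Z_2)$ in the bipartite support graph of $p$. Wyner's quantity $C_{\rm W}$ [14] is the minimum of $I(Z;W)$ subject to $I(Z_1;Z_2|W)=0$.

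**Corollary 3.** *Let $r=2$, let $p$ be invariant under swapping the fields, and suppose $h=H(Z_1)>0$.*

*(a) $\gamma_d(p)\ge h/(d+1)$, with equality if and only if $C_{\rm GK}\ge h/(d+1)$.*

*(b) $\gamma_d(p)\ge H(Z)/(2d+1)$, with equality if and only if $C_{\rm W}\le H(Z)/(2d+1)$.*

*(c) As $d\to\infty$, $\gamma_d(p)=h/(d+\theta^*+o(1))$, where*
$$\theta^*=\sup_{W:\,I(Z;W)>0}\frac{I(Z_1;W)+I(Z_2;W)}{2I(Z;W)}.$$

The bound in (b) is what the counting argument of [1] gives for the typical records, so Wyner's common information decides when that argument is tight.

Part (c) says that, for large $d$, knowing the length is worth $\theta^*$ additional probes. By Nair's characterization [15], $2\theta^*$ is the least $s\ge1$ such that $\mathbb E[f(Z_1)g(Z_2)]\le\|f\|_s\|g\|_s$ for all $f,g$. For uniform bits with correlation $\rho\ge0$, Bonami's inequality [16] therefore gives $\theta^*=(1+\rho)/2$.

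### C. The leading constant for the uniform source

We now count how many sequences can share a length. An *induced $r$-matching* in a $d$-uniform hypergraph is a set of $r$ disjoint edges whose union contains no other edge. Let $\mu(t)$ be the largest number of these in a $d$-uniform hypergraph on $t$ vertices. Averaging over vertex subsets shows that $\mu(t)/\binom t{rd}$ is nonincreasing. Its limit $\iota_{r,d}$ is the *inducibility* [17] of the matching.

**Theorem 4.** *Fix $r$ and $d$. An adaptive decoder for length $k$ serves at most*
$$\mu(k)+O\big(k^{rd-2^{1-rd}}\big)=(\iota_{r,d}+o(1))\binom k{rd}$$
*sequences of weight exactly $r$, uniformly in $n$. If $n\ge\binom kd$, some non-adaptive decoder serves at least $\mu(k)$ of them.*

The next theorem shows that this capacity can be reached at almost all lengths at once, with almost no overlap between the families served.

**Theorem 5.** *Fix $r$ and $d$, let $X$ be uniform on the sequences of weight exactly $r$, and put*
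$$K=\left(\frac{(rd+1)!}{\iota_{r,d}}\binom nr\right)^{1/(rd+1)}.$$
*As $n\to\infty$, both $L(P)$ and $L^{\rm na}(P)$ equal*
$$(1+o(1))\,\frac{rd+1}{rd+2}\,K.$$
*The least possible maximum length over these sequences is $(1+o(1))K$. One sequence of non-adaptive codes attains both optima.*

Clearly $\iota_{1,d}=\iota_{r,1}=1$. For $d=2$, the known inducibility of Turán graphs (see [18, Theorem 1.1] and the earlier work cited there) gives, by complementation,
$$\iota_{r,2}=\frac{(2r)!}{2^r}\max_{t\in\mathbb N,\ t\ge r}\binom tr t^{-2r}.$$
For example, $\iota_{2,2}=3/8$, so for $r=d=2$ the optimal expected length is asymptotic to
$$\tfrac56(160n^2)^{1/5}\approx2.30\,n^{2/5}.$$
The bounds of [1] place this constant between $0.40$ and $253$.

For $r\ge2$ and $d\ge3$ we do not have a closed form for $\iota_{r,d}$. Taking $r$ disjoint complete hypergraphs of equal size gives
$$\iota_{r,d}\ge\frac{(rd)!}{(d!)^r\,r^{rd}}\ge(e\sqrt d)^{-r}.$$
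So the factor that $\iota_{r,d}$ contributes to $K$ always lies between $1$ and $(e\sqrt d)^{1/d}$.

## IV. Proofs for Main Results

### A. Proof of Theorem 1

Form the real matrix whose rows are the sequences $x$ with $\ell(x)=k$. As in [5], a decision tree of depth $d$ computes a multilinear polynomial of degree at most $d$. Each column is thus the evaluation of such a polynomial on the codewords, and the matrix has rank at most $B(k)$.

Choose at most $B(k)$ rows that span the row space. A coordinate that vanishes on these rows vanishes on all rows. Each chosen row has at most $r$ nonzero coordinates, so the union $S_k$ of all the supports has size at most $rB(k)$. These unions form the required window system. ∎

### B. Proof of Theorem 2

We first handle a single window, using a Bloom filter as in [1]. Put $T=\lceil r\log(n+1)\rceil$.

**Lemma 1.** *Let $|S|\le rB(k)$. For any length of at least $12r^2k$, there is a random non-adaptive decoder that serves each $x\in\mathcal X$ supported in $S$ with probability at least $3/4$. Any $T$ such lengths can be given non-adaptive decoders that together serve all these sequences.*

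*Proof.* Let $b=\min(d,k)$, and use $b$ tables of $w=\lceil4er^2k/b\rceil$ bits each. They fit, since $bw\le4er^2k+k\le12r^2k$. Give every $j\in S$ an independent uniform location in each table, and decode $x_j$ as the AND of these $b$ bits. For $j\notin S$, output 0.

To store $x$, set to 1 exactly the locations of the elements of $\mathrm{supp}(x)$. Each table then has at most $r$ ones. So a given $j\in S\setminus\mathrm{supp}(x)$ is decoded incorrectly with probability at most
$$\Big(\frac rw\Big)^b\le(4r)^{-b}\Big(\frac b{ek}\Big)^b\le\frac1{4rB(k)}.$$
A union bound over $S$ proves the first claim. The second follows by choosing $T$ decoders independently, since $|\mathcal X|\,4^{-T}\le(n+1)^r4^{-T}<1$. ∎

For (a), reserve for the window $S_k$ the lengths
$$12r^2\cdot2^t(2k-1),\qquad t=0,1,2,\dots$$
Distinct pairs $(k,t)$ give distinct lengths. Equip these lengths with independent decoders from Lemma 1. Encode $x$ using the window $k=\kappa(x)$ and the first index $t=t(x)$ whose decoder serves it. Since $\Pr\{t(x)\ge t\}\le4^{-t}$,
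$$\mathbb E\big[2^{t(x)}\big]\le1+\sum_{t\ge1}2^{t-1}4^{-t}=\tfrac32 .$$
The mean of $\ell(x)$ over the decoders is therefore at most $36r^2\kappa(x)$. Averaging over $P$ and fixing a good realization proves (a).

For (b), let $A=12r^2+T$ and reserve for $S_k$ the lengths $Ak-t$ with $0\le t<T$. These are distinct and at least $12r^2k$, so the second claim of Lemma 1 applies. ∎

### C. Proof of Theorem 3

By Carathéodory's theorem, the alphabet of $W$ in (1) can be limited to $|\mathcal Z|+r+1$ letters while preserving $q$, $H(Z|W)$ and all $H(Z_j|W)$. Thus $\gamma_d(q)$ is the minimum of a jointly continuous function over a fixed compact set of channels. In particular, it is attained and is continuous in $q$.

We use standard facts about types [19]. There are $\tau\le(m+1)^{|\mathcal Z|}$ types. The class $\mathcal T_q$ of records of type $q$ satisfies
$$(m+1)^{-|\mathcal Z|}2^{mH(q)}\le|\mathcal T_q|\le2^{mH(q)},$$
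and it has probability $2^{-mD(q\|p)+o(m)}$. Given its type, the record is uniform on its class. All error terms below are uniform in $q$.

**Converse.** Fix a code, a type $q$ and an integer $k\ge1$. Let $\mathcal A$ be the set of records in $\mathcal T_q$ with codeword length at most $k$, and suppose it is nonempty. Draw a record $(Z(1),\dots,Z(m))$ uniformly from $\mathcal A$, and let $U$ be its codeword length. Draw $i$ uniformly and independently from $[m]$, and put
$$Z=Z(i),\qquad W=(i,U,Z(1),\dots,Z(i-1)).$$
Then $Z\sim q$. By the chain rule, $mH(Z|W)=\log|\mathcal A|-H(U)$, and hence
$$mI(Z;W)\le mH(q)-\log|\mathcal A|+\log k.$$
By Theorem 1, each field takes at most $rB(k)$ values once $U$ is known. Since conditioning reduces entropy,
$$mH(Z_j|W)\le H(Z_j^m|U)\le\log\big(rB(k)\big)\le d\log(2rk).$$
As $\log|\mathcal A|\le mH(q)$, these bounds give $m\gamma_d(q)\le mH(q)-\log|\mathcal A|+\log(2rk)$. Therefore
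$$\frac{|\mathcal A|}{|\mathcal T_q|}\le2r(m+1)^{|\mathcal Z|}\,k\,2^{-m\gamma_d(q)}.\tag{2}$$

**Achievability.** For each type $q$, take an optimal $W$ in (1). Round the law of $(Z,W)$ to a joint type $\tilde q$ with marginal $q$. This changes all entropies by $o(1)$.

A uniformly random word $w^m$ of type $\tilde q_W$ has joint type $\tilde q$ with a given record in $\mathcal T_q$ with probability $2^{-mI(Z;W)-o(m)}$. By a union bound over $\mathcal T_q$, there is a list of $2^{mI(Z;W)+o(m)}$ words such that every record in $\mathcal T_q$ has joint type $\tilde q$ with one of them.

For each listed word $w^m$, collect the queries $(j,z_j^m)$ for which $(z_j^m,w^m)$ has joint type $\tilde q_{Z_jW}$. This set has size at most $\sum_j2^{mH(Z_j|W)}$. Hence there is an integer $N_q=2^{m\gamma_d(q)+o(m)}$ and a family of $N_q$ sets, each of size at most $rN_q^d$, such that every record of type $q$ is supported in one of them.

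Number the types $a=1,\dots,\tau$. If $q$ is the $a$th type, use its sets as the windows with indices
$$k=\tau(dN_q+i)+a,\qquad 0\le i<N_q.$$
Leave unused windows empty. These indices are distinct, and they satisfy $B(k)\ge(k/d)^d\ge N_q^d$ and $k\le\tau(d+1)N_q$. Since $\log n=O(m)$, Theorem 2(b) gives a non-adaptive code, independent of $p$, with
$$\ell(x)\le2^{m\gamma_d(q)+o(m)}\quad\text{for every record of type }q.\tag{3}$$

The type of the record converges to $p$ in probability, so (2), (3) and continuity prove (a) and (b). By (2), every code has conditional expected length at least $2^{m\gamma_d(q)-o(m)}$ given the type $q$, and (3) matches this. Sum over the types supported in the support of $p$. These types become dense among the distributions on that support, where $\gamma_d$ and $D(\cdot\|p)$ are continuous. This proves (c). ∎

### D. Proof of Theorem 4

For the lower bound, take a hypergraph on $[k]$ with $\mu(k)$ induced $r$-matchings. Assign a source coordinate to each edge and decode it as the AND of the bits in that edge. Output 0 on all other coordinates. The indicator of the union of an induced matching then decodes to exactly that matching.

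For the upper bound, put $u=rd$. We use the following theorem of Erdős [20].

**Lemma 2.** *For fixed $u$, a subset of $[k]^u$ that contains no box $\prod_{i=1}^u\{v_i,v_i'\}$ with all $v_i\ne v_i'$ has $O(k^{u-2^{1-u}})$ elements.*

Assume that no tree repeats a probe along a path. Fix a codeword $\mathsf c(x)$ for each weight-$r$ sequence $x$ that the decoder serves. An *accepting path* is the set of (location, value) pairs on a path that leads to output 1 in some tree. The *own paths* of $x$ are the $r$ paths followed on $\mathsf c(x)$ by the queries in $\mathrm{supp}(x)$. Correctness of the decoder implies:

> (∗) Every accepting path that agrees with $\mathsf c(x)$ is an own path of $x$.

Indeed, the tree containing such a path follows it and outputs 1, so its query lies in $\mathrm{supp}(x)$.

The union of the own paths determines $x$, because $x_j=1$ exactly when tree $j$ has an accepting path inside that union. Hence at most $\sum_{i<u}2^i\binom ki=O(k^{u-1})$ sequences have own paths that occupy fewer than $u$ locations. Discard these. For each remaining $x$, the own paths have $d$ locations each and partition a $u$-set $V(x)\subseteq[k]$.

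Call $x$ *bad* if some accepting path with $d$ locations, all in $V(x)$, is not an own path of $x$. Otherwise call $x$ *good*.

**Good sequences.** Let $G$ be the hypergraph on $[k]$ whose edges are the location sets of the accepting paths with $d$ locations. If $x$ is good, its own paths give an induced $r$-matching of $G$. Moreover $V(x)$ determines these paths, and hence determines $x$. So there are at most $\mu(k)$ good sequences.

**Bad sequences.** Split $[u]$ into consecutive blocks $D_1,\dots,D_r$ of size $d$. For bad $x$, list $V(x)$ as a tuple in $[k]^u$, placing the $a$th own path in the positions $D_a$. Let $b\in\{0,1\}^u$ list the values of $\mathsf c(x)$ at these locations. Choose a path witnessing that $x$ is bad, and record its positions $E\subseteq[u]$ and its values $\beta\in\{0,1\}^E$. Then
$$(E,\beta)\ne(D_a,b|_{D_a})\quad\text{for every }a.\tag{4}$$
Call $(b,E,\beta)$ the *color* of $x$. There are $O(1)$ colors, and within one color the tuple determines $x$. By Lemma 2, it suffices to show that the tuples of one color contain no box.

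Suppose they contain $\prod_i\{v_i,v_i'\}$. These $2u$ locations are distinct, since every tuple in the box has distinct entries. Let $x$ be the sequence of this color with tuple $(v_1,\dots,v_u)$, and put $c=\mathsf c(x)$, so that $c(v_i)=b_i$.

Fix $i$, say $i\in D_a$. Replacing $v_i$ by $v_i'$ gives another tuple of the same color, so
$$\{(v_i',b_i)\}\cup\{(v_h,b_h):h\in D_a\setminus\{i\}\}$$
is an accepting path. It uses the location $v_i'$, so it is not an own path of $x$. By (∗) it must disagree with $c$, which forces $c(v_i')=1-b_i$. Thus $c$ takes both values on every pair $\{v_i,v_i'\}$.

We can therefore choose a tuple $(w_1,\dots,w_u)$ in the box with $c(w_i)=\beta_i$ for all $i\in E$. This tuple has color $(b,E,\beta)$, so $\{(w_i,\beta_i):i\in E\}$ is an accepting path. It agrees with $c$, and by (∗) it is an own path of $x$. Since the $2u$ locations are distinct, this gives $E=D_a$ and $\beta=b|_{D_a}$ for some $a$, contradicting (4). ∎

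### E. Proof of Theorem 5

Again put $u=rd$, and note that $K=\Theta(n^{r/(u+1)})$. Summing Theorem 4 over the lengths up to $\alpha K$ shows that every code satisfies
$$\Pr\{\ell(X)\le\alpha K\}\le\alpha^{u+1}+o(1),\qquad0\le\alpha\le1.\tag{5}$$
Hence the maximum length is at least $(1-o(1))K$, and
$$\mathbb E[\ell(X)]\ge K\int_0^1(1-\alpha^{u+1})\,d\alpha-o(K)=\Big(\frac{u+1}{u+2}-o(1)\Big)K.$$

We now construct codes that meet (5). Independent random choices at different lengths would serve too many sequences repeatedly. Instead we use the following standard consequence of Rödl's nibble [21], [22].

**Lemma 3.** *Let $F$ be a fixed $r$-uniform hypergraph with $|F|\ge1$ edges. As $M\to\infty$, the $r$-subsets of $[M]$ can be covered by the edges of $(1+o(1))\binom Mr/|F|$ copies of $F$.*

Fix $\epsilon\in(0,1/2)$, and choose $t$ with
$$t^u/\mu(t)\le(1+\epsilon)\,u!/\iota_{r,d}.\tag{6}$$
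Let $G$ be a $d$-uniform hypergraph on $[t]$ with $\mu(t)$ induced $r$-matchings. Let $F$ be the $r$-uniform hypergraph whose vertices are the edges of $G$ and whose edges are these matchings.

**Decoder for one length.** Suppose that $Y_e\subseteq[n]$, for $e\in G$, are disjoint sets of size at most $\lfloor k/t\rfloor^d$. We claim that one non-adaptive decoder of length $k$ serves every support formed by choosing an induced $r$-matching of $G$ and one element of $Y_e$ for each of its edges $e$.

Use $t$ segments of $\lfloor k/t\rfloor$ bits, indexed by the vertices of $G$. Give the elements of $Y_e$ distinct $d$-tuples of locations, with one location in each segment indexed by a vertex of $e$. Decode by AND, and output 0 outside $\bigcup_eY_e$.

To store a support of the stated form, set its $u$ locations to 1. Each segment covered by the matching then contains exactly one 1, and the other segments contain none. If $j\in Y_e$ decodes to 1, then $e$ lies in the union of the matching, and so belongs to the matching. The tuple of $j$ must then equal that of the stored element of $Y_e$. This proves the claim.

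**Codebook construction.** Let $M=\lceil(\log n)^2\rceil$, and partition $[n]$ into $M$ nearly equal *cells* of size at most $N=\lceil n/M\rceil$. Call a sequence *spread* if its ones lie in $r$ different cells. All but an $O(1/M)$ fraction of the weight-$r$ sequences are spread. By Lemma 3, the $r$-sets of cells can be covered by
$$J=(1+o(1))\binom Mr\Big/\mu(t)$$
copies of $F$. We process these copies in stages $i=0,\dots,J-1$, starting from the length $k_0=\lceil\epsilon K\rceil$.

The copy used at stage $i$ assigns a distinct cell $C_e$ to each $e\in G$. Let $s_i$ be the least prime that is at least $N/\lfloor k_i/t\rfloor^d$. We verify below that $s_i\to\infty$, so we may choose distinct points $\xi_e\in\mathbb F_{s_i}$. Cut each $C_e$ into $s_i$ pieces of size at most $\lfloor k_i/t\rfloor^d$, indexed by $\mathbb F_{s_i}$.

For each polynomial $g$ of degree less than $r$ over $\mathbb F_{s_i}$, let $Y_e$ be the piece of $C_e$ with index $g(\xi_e)$. Give the next unused length the decoder above for these sets. The stage uses the lengths $k_i,\dots,k_{i+1}-1$, where
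$$k_{i+1}=k_i+s_i^r.$$
By interpolation, any $r$ pieces from distinct cells $C_e$ are selected by some $g$. So the stage serves every spread sequence whose cells form an edge of its copy of $F$. We assign each spread sequence to the first such stage.

**Performance analysis.** As long as $k_i\le2K$, we have $N/\lfloor k_i/t\rfloor^d=\Theta(n^{1/(u+1)}/M)\to\infty$. The prime number theorem then gives, uniformly in $i$,
$$s_i^r=(1+o(1))\,N^rt^u/k_i^u=O(K/M^r)=o(k_i).$$
Consequently
$$k_{i+1}^{u+1}-k_i^{u+1}=(1+o(1))(u+1)N^rt^u\le(1+\epsilon+o(1))\,K^{u+1}/J,$$
where we used (6) and $\binom MrN^r\sim\binom nr$. Summing over the stages,
$$k_i^{u+1}\le\big(i/J+2\epsilon+o(1)\big)K^{u+1}.\tag{7}$$
The right side is less than $(2K)^{u+1}$ for large $n$. So by induction these estimates hold for all $i\le J$.

At most $\mu(t)N^r=(1+o(1))\binom nr/J$ sequences are assigned to any one stage. Every spread sequence is assigned to some stage, so subtracting the last $J-i$ stages gives
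$$\Pr\{\ell(X)\le k_i\}\ge i/J-o(1).\tag{8}$$

**Remaining sequences.** These exist only if $r\ge2$. Put $k'=\lfloor K/(12r^2)\rfloor$, and cut each cell into $O(N/K^d)$ pieces of size at most $B(k')$. A support that is not spread lies in a union of $r$ pieces, with repetition allowed, two of which come from the same cell. The number of such unions is
$$O\big((n/K^d)^r/M\big)=O(K/M).$$
Each union has size at most $rB(k')$. By Lemma 1, the sequences supported in it can be served using any $T=O(\log n)$ lengths of at least $K$. This requires $O(K\log n/M)=o(K)$ further lengths, which we place directly after $\max(k_J,K)$.

By (7), the maximum length is at most $(1+2\epsilon+o(1))K$. By (7) and (8),
$$\Pr\{\ell(X)\le\alpha K\}\ge\alpha^{u+1}-2\epsilon-o(1),\qquad 0\le\alpha\le1.$$
Integrating, and letting $\epsilon\to0$ sufficiently slowly, completes the proof. ∎

## V. Concluding Remarks

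For sources of bounded weight, the size of the union of supports is, up to constant factors in expected length, the only obstruction to assigning lengths. For the uniform source with fixed $r$ and $d$, induced matchings determine the constant as well. We have not determined the best dependence on $r$ in Corollary 1, or the value of $\iota_{r,d}$ for $r\ge2$ and $d\ge3$. We close with two variations.

### A. Compression with block errors

For the uniform source with fixed $r$ and $d$, a constant block-error probability changes the optimal length by at most a constant factor [1]. For records it can change the exponent. With any fixed error probability in $(0,1)$, the optimal expected length is $2^{m\gamma_d(p)+o(m)}$.

To see the lower bound, apply Theorem 3(a) to the correctly decoded sequences. For the upper bound, replace the atypically long codewords of Theorem 3(b) by a single bit. For $r=1$, this exponent is strictly below the zero-error exponent unless $p$ is uniform on its support.

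### B. Sources that are not sparse

Let $X=1^a0^{n-a}$ with $a$ uniform on $[n]$, and let $d=2$. Here adaptivity saves a polynomial factor.

Put $w=\lceil n^{1/3}\rceil$, and cut $[n]$ into at most $w$ intervals, each made of at most $w$ blocks of at most $w$ positions. The length $3w+i$ announces the interval $i$ that contains $a$, which answers all queries outside it. One table marks the block containing $a$, a second stores that block, and a third stores the constant value of each other block. The first probe selects between the last two tables. Thus $L(P)=O(n^{1/3})$.

Now suppose that $a_1<\dots<a_N$ share the length $k$ in a non-adaptive code. For $i\ge2$, query $a_i$ returns 1 on the codeword of $a_h$ exactly when $h\ge i$. These functions are linearly independent over $\mathbb F_2$, so at most $k+1$ of them are affine. Every other function of two bits is an AND or an OR of two literals.

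If query $a_i$ is an AND, one of its literals is false on the codeword of $a_{i-1}$, where all literals of the earlier ANDs are true. Each AND thus contains a new literal, so there are at most $2k$ ANDs. Symmetrically, there are at most $2k$ ORs. Hence $N\le5k+2$, and $L^{\rm na}(P)=\Omega(n^{1/2})$.

## Appendix: Supplementary Material

### A. Proof of Corollary 2

By Corollary 1 it suffices to estimate $\Lambda(P)$. The calculation parallels the analysis of one-round join algorithms in [10]. Let $\Gamma$ have $v$ vertices, and put $\phi(S)=\Pr\{\mathrm{supp}(X)\subseteq S\}$.

For the lower bound we use Finner's inequality [23]. Let $V_1,\dots,V_v$ be independent, let $f_e\ge0$ depend only on the variables indexed by $e$, and let $y_e\ge0$ satisfy $\sum_{e\ni a}y_e\le1$ for every $a$. Then
$$\mathbb E\prod_ef_e^{y_e}\le\prod_e(\mathbb Ef_e)^{y_e}.$$
Take the $V_a$ uniform on $[m]$, let $y$ be an optimal fractional matching, and let $f_{ab}$ indicate the event $\{V_a,V_b\}\in S$. Then $\mathbb Ef_{ab}\le|S|/n$. For large $m$ the $V_a$ are distinct with probability at least $1/2$, so $\phi(S)\le2(|S|/n)^\nu$. Every window system therefore satisfies
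$$\Pr\{\kappa(X)\le k\}\le2k\big(r(2k)^d/n\big)^\nu.$$
This is at most $1/2$ when $k$ is a small constant multiple of $n^{\nu/(\nu d+1)}$, which proves the lower bound.

For the upper bound, linear programming duality gives weights $z_a\in[0,1]$ with $\sum_az_a=\nu$ and $z_a+z_b\ge1$ on every edge. Put $\delta=m^{-2/(\nu d+1)}$, which is at least $1/m$. Choose disjoint sets $U_a\subseteq[m]$ with
$$|U_a|=\lceil\delta^{z_a}m/(2v)\rceil\le\delta^{z_a}m.$$
Let $S$ consist of all pairs between $U_a$ and $U_b$, over the edges $ab$ of $\Gamma$. Then
$$|S|\le r\delta m^2=r\delta^{-\nu d},\qquad\phi(S)\ge(2v)^{-v}\delta^\nu.$$
For $k\ge k_0=\lceil d\delta^{-\nu}\rceil$ we have $|S|\le rB(k)$. For these $k$, let $S_k$ be the image of $S$ under an independent uniform permutation of $[m]$. Each such window contains a given copy of $\Gamma$ with probability $\phi(S)$. Hence
$$\Lambda(P)\le k_0+1/\phi(S)=O\big(n^{\nu/(\nu d+1)}\big).\qquad∎$$

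### B. Proof of Corollary 3

Write $\gamma=\gamma_d(p)$. By *time-sharing* we mean choosing among several auxiliary variables independently of $Z$ and recording the choice in $W$. All information quantities in (1) are linear under this operation. By the symmetry of $p$, time-sharing equally between $W$ and its mirror image equalizes $H(Z_1|W)$ and $H(Z_2|W)$. It preserves their sum, as well as $I(Z;W)$.

(a) The identity
$$I(Z;W)+H(Z_1|W)=h+I(Z_2;W|Z_1)$$
gives $(d+1)\gamma\ge h$. If equality holds, this identity and its mirror image show that an optimal $W$ has $I(Z;W)=\gamma$ and $I(Z_2;W|Z_1)=I(Z_1;W|Z_2)=0$. The law of $W$ given $Z$ is then constant on each component of the support graph, so $\gamma\le C_{\rm GK}$.

Conversely, suppose $C_{\rm GK}\ge h/(d+1)$. Time-share between the component of $Z$ and a constant so that $I(Z;W)=h/(d+1)$. Both conditional entropies then equal $dh/(d+1)$.

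(b) The identity
$$I(Z;W)+H(Z_1|W)+H(Z_2|W)=H(Z)+I(Z_1;Z_2|W)$$
gives $(2d+1)\gamma\ge H(Z)$. Equality forces $I(Z_1;Z_2|W)=0$ and $I(Z;W)=\gamma$, so $C_{\rm W}\le\gamma$.

Conversely, suppose $C_{\rm W}\le H(Z)/(2d+1)$. Symmetrize a variable attaining $C_{\rm W}$, and time-share it with $W=Z$ so that $I(Z;W)=H(Z)/(2d+1)$. Conditional independence is preserved, so both conditional entropies equal $dH(Z)/(2d+1)$.

(c) An optimal $W$ satisfies
$$h-d\gamma\le\tfrac12\big(I(Z_1;W)+I(Z_2;W)\big)\le\theta^*\gamma,$$
so $\gamma\ge h/(d+\theta^*)$.

For the other direction, fix any $W$ with $I(Z;W)>0$, let $\theta$ be its ratio in the definition of $\theta^*$, and symmetrize it. For large $d$, time-sharing with a constant reduces $I(Z;W)$ to $h/(d+\theta)$. Both conditional entropies then equal $dh/(d+\theta)$, so $\gamma\le h/(d+\theta)$. Letting $\theta$ approach $\theta^*$ completes the proof. ∎
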